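\documentclass[12pt,twoside]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sn}{sn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}

\title[Testing separation numbers in non-Gaussian models]{Testing small separation numbers in non-Gaussian graphical models: a lower bound for marginal queries}
\author{Claude}
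\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Devroye, Lugosi and Zwiernik showed that, for connected graphs of bounded degree, a nearly linear number of queries suffices to test whether a faithful graphical model on $n$ variables is a tree, whatever its distribution. For generic Gaussian models they also test, approximately, whether the separation number is at most $k$. We show that the two results cannot be combined. Let each query return the exact joint distribution of a bounded number of variables. For every fixed $k\geq 2$, it takes $\Omega(n^k)$ queries to distinguish separation number at most $k$ from separation number linear in $n$. This holds even for strictly positive distributions, with $2^{k+1}$ states per variable, that are faithful to a connected graph of maximum degree at most $3k+1$. For this problem the bound is attained once the number of variables per query is a large enough constant. For binary variables we prove a lower bound with exponent $\lfloor k/2\rfloor-1$, for any constant gap between the hypotheses.
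\end{abstract}

\maketitle

\section{Introduction}

A graphical model describes a random vector $X=(X_v)_{v\in V}$ through a graph $G=(V,E)$ on $n$ vertices, in which separation stands for conditional independence \citep{lau96}. When $n$ is very large, even one look at each pair of variables may cost too much. \citet{ltvz21} showed that this need not be an obstacle for Gaussian vectors. A generic model on a connected graph of bounded degree and bounded treewidth can be learned from $n(\log n)^{\cO(1)}$ entries of its covariance matrix. \citet{dlz24} then asked whether such structure can be tested with $o(n^2)$ queries, and \citet{bclz26} have since tested finer properties of trees.

For connected graphs of bounded degree, \citet{dlz24} give two kinds of answers. Their test for trees makes $\cO(n\log^2 n)$ queries. As they explain in their Section~5, it extends to every faithful distribution, because it only asks whether $X_i\indep X_j\mid X_v$. Their tests for graphs with small separators are also nearly linear, but they locate the separators through ranks of submatrices of the covariance matrix. This ties them to Gaussian models and their close relatives.

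Can the second kind of test be made distribution-free as well, perhaps with mutual informations or ranks of probability tables in place of covariances? We show that it cannot, whichever statistics of boundedly many variables are used.

\subsection*{Property testing:}
Call a partition of $W\subseteq V$ into sets $S,A,A'$ \emph{balanced} if $A$ and $A'$ are non-empty, each has at most $\tfrac23|W|$ elements, and no edge joins them. We follow \citet{dlz24} and define the \emph{separation number} $\sn(G)$ as the least $k$ for which every $W$ with $|W|\geq k+2$ has a balanced partition with $|S|\leq k$. For $K>k$ we consider the problem of testing
\begin{equation}\label{eq:test}
H_0:\;\;\sn(G)\leq k\qquad\text{against}\qquad H_1:\;\;\sn(G)\geq K.
\end{equation}
The exact problem is $K=k+1$, and the problem gets easier as $K$ grows. For fixed $k$, bounded degree and a generic Gaussian model, the conditional descent of \citet{dlz24} solves \eqref{eq:test} for $K>10k\log(n/k)$ with $\cO(n\log^3 n)$ covariance queries.

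\subsection*{Query model:}
An \emph{$s$-marginal query} names a set $T\subseteq V$ with $|T|\leq s$ and receives the exact distribution $P_T$ of $X_T$. One such query determines all covariances, mutual informations and conditional independences among these variables. A \emph{tester} is an adaptive randomized algorithm with unlimited computing time that errs with probability at most $1/3$ on each admissible input. Its \emph{query complexity} is the largest number of queries it makes. The algorithm of \citet{cl68} and its extensions to bounded treewidth by \citet{nb04} and \citet{cg07} access the distribution only through marginals of bounded size.

The closest earlier lower bound that we know of is due to \citet[Theorem~4.1]{kfp24}. They show that recognizing the $t$-th power of a path, which has treewidth $t$, takes $(n/3q)^{t-3}$ conditional independence queries with conditioning sets of size at most $q$. We borrow from their proof the use of powers of paths and of a random relabelling, after which a query is unlikely to contain a separator. Their oracle, however, only reports that two variables are dependent. A marginal query also reports how they depend on each other, and the Gaussian algorithms above show that this can make the same graphs learnable with nearly linearly many queries.

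The usual way to hide structure from marginals is to plant a noisy parity; see \citet{bgs14} and \citet{km17}. The variables of such a parity are adjacent but pairwise independent, so the model is not faithful. For directed models, a recent preprint \citep{cd27} constructs pairs of faithful distributions that agree on every marginal not containing a prescribed set. Our difficulty is that the graph is sparse and connected. Faithfulness then forces every two variables to be dependent, and this dependence must not betray where they lie in the graph.

\subsection*{Main contributions}
We construct faithful models on sparse connected graphs in which almost all small sets of variables of a given size have exactly the same distribution. This gives our main result.

\begin{thm}[Simplified version of Theorem~\ref{th:lower}]\label{th:intro1}
Fix $k\geq2$ and $s$. Consider strictly positive distributions with $2^{k+1}$ states per variable that are faithful to a connected graph of maximum degree at most $3k+1$. Distinguishing $\sn(G)\leq k$ from $\sn(G)\geq cn/k$ takes $\Omega(n^k)$ $s$-marginal queries, where $c>0$ is an absolute constant.
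\end{thm}

Thus subquadratic testing already fails for $k=2$, with eight states per variable and maximum degree seven. Under either hypothesis, every separator of the graph is visible as a conditional independence. The cost lies in finding one. Exhaustive search for separators shows that the exponent is correct.

\begin{thm}[Simplified version of Theorem~\ref{th:upper}]\label{th:intro2}
Fix $k\geq 2$ and $\delta\in(0,1)$. For any distribution faithful to a connected graph $G$ with maximum degree $\Delta$, it suffices to make $\cO(n^k)$ conditional independence queries in order to
\begin{enumerate}
\item[(a)] distinguish $\sn(G)\leq k$ from $\sn(G)\geq\delta n$, with $\cO(1)$ variables per query;
\item[(b)] decide whether $\sn(G)\leq k$, with $\cO(\log n)+\Delta$ variables per query.
\end{enumerate}
\end{thm}

Hence the problem in Theorem~\ref{th:intro1} has query complexity $\Theta(n^k)$ for every sufficiently large constant $s$. For the exact problem on the same distributions, with $s$ a large multiple of $\log n$, our bounds differ by a factor $\cO(\log^{k+2}n)$.

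Binary models on trees behave like Gaussian ones \citep[Section~5]{dlz24}, so one may suspect that the size of the alphabet is to blame. Our last result shows that the exponent is linear in $k$ for binary variables too.

\begin{thm}[Simplified version of Theorem~\ref{th:binary}]
Fix $4\leq k<K$ and $s$. For strictly positive binary distributions faithful to a connected graph of maximum degree less than $3K$, problem \eqref{eq:test} takes $\Omega(n^{\lfloor k/2\rfloor-1})$ $s$-marginal queries, as $n$ runs through the multiples of $\lfloor k/2\rfloor K$.
\end{thm}

\subsection*{Notation}
We write $G_W$ for the subgraph induced by $W$, and $G\setminus S$ for $G_{V\setminus S}$. The indicator of an event is $\ind{\cdot}$, and $\one$ is a vector all of whose entries are $+1$. Densities on finite sets are taken with respect to the uniform distribution. Logarithms are natural.

Section~\ref{sec:prelim} collects definitions and two simple lemmas. Section~\ref{sec:lower} contains the construction and the proof of the main theorem. The upper bounds are proved in Section~\ref{sec:upper}, and binary variables are treated in Section~\ref{sec:binary}.

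\section{Faithfulness and hidden labels}\label{sec:prelim}

\subsection{Separation in graphs}

\begin{defn}
The distribution $P$ of $X$ is \emph{faithful} to $G$ if, for all distinct $i,j\in V$ and all $S\subseteq V\setminus\{i,j\}$, we have $X_i\indep X_j\mid X_S$ exactly when $i$ and $j$ lie in different components of $G\setminus S$.
\end{defn}

If the density of $P$ is a product of non-negative functions of cliques of $G$, then separation implies conditional independence \citep[Proposition~3.8]{lau96}. All distributions that we construct have this form, so only the converse will need a proof.

The next lemma is our basic source of balanced partitions.

\begin{lem}\label{lem:middle}
Let $W,Z\subseteq V$ and $d\geq1$, with $|W\setminus Z|\geq d+2$. Suppose that $W\setminus Z$ can be listed so that adjacent vertices are at most $d$ positions apart. Then $W$ has a balanced partition with $|S|\leq |Z|+d$.
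\end{lem}
\begin{proof}
Put $r=|W\setminus Z|-d\geq2$. Let $A$ consist of the first $\lfloor r/2\rfloor$ vertices of the list, $A'$ of the last $\lceil r/2\rceil$, and $S$ of the rest of $W$. Both $A$ and $A'$ have between $1$ and $|W|/2$ elements, and $d$ vertices of the list lie between them.
\end{proof}

\subsection{Random relabelling}

A \emph{relabelling} of a distribution on $\cX^V$ is its image under a permutation of the coordinates. A distribution is \emph{exchangeable} if it equals all its relabellings.

\begin{lem}\label{lem:relabel}
Let $P^0,P^1,P^*$ be distributions on $\cX^V$, with $P^*$ exchangeable. Call $T\subseteq V$ \emph{revealing} unless $P^0_T=P^1_T=P^*_T$. Suppose that, for each $r\leq s$, a uniformly random $r$-subset of $V$ is revealing with probability at most $\epsilon$. Then any tester that distinguishes the relabellings of $P^0$ from those of $P^1$ by $s$-marginal queries has query complexity at least $1/(3\epsilon)$.
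\end{lem}
\begin{proof}
Let $q$ be the query complexity. Fix the random seed of the tester and run it for at most $q$ queries with answers taken from $P^*$. Let $T_1,T_2,\ldots$ be the queried sets. Draw a uniform permutation $\pi$ of $V$, and give coordinate $v$ of $P^0$ and of $P^1$ the label $\pi(v)$.

With probability at least $1-q\epsilon$, none of the sets $\pi^{-1}(T_l)$ is revealing. On this event, by exchangeability and induction on $l$, the runs on both relabelled distributions coincide with the run on $P^*$, so they have the same output. Averaged over the seed and $\pi$, the two acceptance probabilities therefore differ by at most $q\epsilon$. They must differ by at least $1/3$.
\end{proof}

\section{A lower bound for testing small separation numbers}\label{sec:lower}

Throughout this section $k\geq 2$ is fixed and $n$ is sufficiently large in terms of $k$.

The idea is to arrange overlapping cliques in a ring and to place a spin on each overlap. The spins follow an Ising model on a cycle, and each vertex holds a bit that slightly changes one coupling. Any two of these bits interact through the cycle as a whole, so their dependence does not vary with their distance. Each spin is stored as a product of bits, one for each vertex of its overlap, and cannot be read without all of them. By the symmetry of the Ising model, one spin carries no information either. A useful query must therefore contain two entire overlaps. We choose the graph so that this happens with probability $\cO(n^{-k})$, while the separation number is still at most $k$.

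\subsection{A ring of cliques}\label{sec:ring}

Let $V=\Z_n$, represented by $\{0,\ldots,n-1\}$. Put $D=\lfloor n/(4k+4)\rfloor$, and let $R$ be the set of multiples of $D$ in $[D,n-D]$. For large $n$ we have $D\geq3k$ and $|R|\leq 8(k+1)$. List the elements of $\{0,\ldots,n-k\}\setminus R$ as
\[
0=a_1<a_2<\cdots<a_N=n-k .
\]
With the index $t$ taken modulo $N$, define the \emph{windows} $Q_t$ and the \emph{cuts} $S_t$ by
\[
Q_t=\{a_t,a_t+1,\ldots,a_t+k\},\qquad S_t=Q_{t-1}\cap Q_t .
\]
The last window ends at $n\equiv0$, so $S_1=\{0\}$. For $2\leq t\leq N$ we have $S_t=\{a_t,\ldots,a_{t-1}+k\}\subseteq\{1,\ldots,n-1\}$. Each $b\in R$ gives a cut $\{b+1,\ldots,b+k-1\}$ of size $k-1$. We call these cuts and $S_1$ \emph{short}. All other cuts have size $k$ and are called \emph{long}.

The following facts are read off from these formulas. The cut $S_t$ begins at $a_t$, so each vertex lies in at most $k$ cuts. No cut contains another, and the short cuts are pairwise disjoint. The windows containing a given vertex are cyclically consecutive. Finally, if $t(v)$ denotes the largest $t$ with $a_t\leq v$, then $v\in Q_{t(v)}$.

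Let $M$ be a \emph{matching}, by which we mean a set of disjoint pairs of elements of $\Z_N$. The graph $G_M$ is the union of the cliques on $Q_t$, for $t\in\Z_N$, and on $Q_t\cup Q_{t'}$, for $\{t,t'\}\in M$. Since $k\geq2$, any two consecutive vertices share a window. In particular, $G_M$ is connected.

\begin{lem}\label{lem:null}
The graph $G_\emptyset$ has maximum degree at most $2k$, and $\sn(G_\emptyset)\leq k$.
\end{lem}
\begin{proof}
Adjacent vertices are at cyclic distance at most $k$, which bounds the degree. Let $W\subseteq V$ with $|W|\geq k+2$.

Suppose first that $W$ misses some cut $S_t$. List $V$ in cyclic order, starting from $a_t$. A window is an interval of this list unless it contains both $a_t-1$ and $a_t$. In that case its part from $a_t$ onwards lies in $S_t$ and so misses $W$. Hence adjacent vertices of $W$ are at most $k$ positions apart, and Lemma~\ref{lem:middle} applies with $Z=\emptyset$ and $d=k$.

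Suppose now that $W$ meets every cut. Then $|W|\geq N/k\geq n/(k+1)\geq 4D$. For $b\in R$ put
\[
A_b=W\cap\{1,\ldots,b\},\qquad A'_b=W\cap\{b+k,\ldots,n-1\}.
\]
At most $k$ vertices of $W$ lie in neither set. No window meets both sets, because $\{b,\ldots,b+k\}$ is not a window. As $b$ runs through $R$, the size $|A_b|$ starts at no more than $D$, grows in steps of at most $D$, and ends at no less than $|W|-2D\geq|W|/2$. Take the first $b$ with $|A_b|\geq|W|/3$. Then
\[
|A_b|\leq\tfrac13|W|+D\leq\tfrac7{12}|W|,\qquad 0<\tfrac5{12}|W|-k\leq|A'_b|\leq\tfrac23|W| ,
\]
so the partition is balanced.
\end{proof}

For the alternative hypothesis we use cubic expanders. There is an absolute constant $\eta\in(0,1]$ with the following property. For every large even $h$ there is a $3$-regular graph on $h$ vertices in which each set $Y$ with $|Y|\leq h/2$ has at least $\eta|Y|$ neighbors outside $Y$ \citep{bol88}.

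\begin{lem}\label{lem:alt}
There is a matching $M$ such that $G_M$ has maximum degree at most $3k+1$ and $\sn(G_M)\geq \eta n/(63k)$.
\end{lem}
\begin{proof}
Let $h$ be the largest even integer not exceeding $n/(3k+6)$. Divide $\{0,\ldots,n-1\}$ into $h$ intervals, each of size $3k+6$ or $3k+7$, and hence at most $7k$. Identify them with the vertices of a cubic expander. Any $k+2$ consecutive vertices of an interval contain a window, so we can select three disjoint windows in each interval. For each edge of the expander, match one selected window from each of its ends, using every selected window once. A vertex lies in at most one matched window, so its degree is at most $2k+(k+1)$.

Let $S,A,A'$ partition $V$, with $|A|,|A'|\leq 2n/3$ and no edge between $A$ and $A'$. Then $|A|,|A'|\geq n/3-|S|$. Each interval induces a connected subgraph, so it lies within $A$, lies within $A'$, or meets $S$. At most $|S|$ intervals meet $S$. Each of the first two kinds therefore contains at least $n/(21k)-2|S|$ intervals.

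Let $Y$ be the less numerous of these two kinds, so that $|Y|\leq h/2$. Every neighbor of $Y$ outside $Y$ in the expander must meet $S$. Hence $|S|\geq\eta(n/(21k)-2|S|)$, which gives $|S|\geq\eta n/(63k)$.
\end{proof}

\begin{lem}\label{lem:twocuts}
Let $r\leq s\leq n$. A uniformly random $r$-subset of $V$ contains two different cuts with probability at most $100k^2s^{k+2}/n^k$.
\end{lem}
\begin{proof}
The random set contains a given set of $u$ vertices with probability at most $(s/n)^u$. There are at most $8k+9\leq13k$ short cuts and at most $n$ long ones. We sort the pairs of cuts into three classes.
\begin{itemize}
\item There are at most $85k^2$ pairs of short cuts. Each covers at least $k$ vertices, since the two cuts are disjoint and one of them has size $k-1$.
\item At most $14kn$ pairs consist of a long and a short cut, or of two intersecting long cuts. Each covers at least $k+1$ vertices, since no cut contains another.
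\item There are at most $n^2$ pairs of disjoint long cuts. Each covers $2k\geq k+2$ vertices.
\end{itemize}
The union bound gives $(85k^2s^k+14ks^{k+1}+s^{k+2})/n^k$.
\end{proof}

\subsection{The distributions and their marginals}

Each variable takes values in $\cX=\{-1,1\}^{k+1}$, and we write $x_v=(\xi_v,y_{v,0},\ldots,y_{v,k-1})$. Put $\alpha=1-2/n$ and $\beta=1/n$, so that $0<\alpha(1\pm\beta)<1$. For $t\in\Z_N$ define
\[
\sigma_t=\prod_{v\in S_t}y_{v,\,v-a_t},\qquad\quad
f_t=\sigma_t\,\sigma_{t+1}\prod_{v:\,t(v)=t}\alpha(1+\beta\xi_v).
\]
Different spins $\sigma_t$ use disjoint sets of bits. The function $f_t$ depends only on $x_{Q_t}$. It satisfies $|f_t|<1$, because $t(a_t)=t$ and so the last product is not empty. Let $P^M$ be the distribution with density proportional to
\begin{equation}\label{eq:phi}
\varphi_M=\prod_{t\text{ unmatched}}(1+f_t)\prod_{\{t,t'\}\in M}\Bigl(1+\tfrac12f_t+\tfrac12f_{t'}+f_tf_{t'}\Bigr).
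\end{equation}
The factor of a matched pair equals $\tfrac12(1+f_t)(1+f_{t'})+\tfrac12(1+f_tf_{t'})$. Thus all factors are strictly positive functions of cliques of $G_M$.

For $U\subseteq\Z_N$ we use the following notation. Let $\nu(U)$ be the number of pairs of $M$ with exactly one member in $U$. Let $V(U)=\{v:t(v)\in U\}$, and let $\partial U$ be the set of $t$ such that exactly one of $t-1,t$ lies in $U$. Expanding \eqref{eq:phi} gives $\varphi_M=\sum_U2^{-\nu(U)}\prod_{t\in U}f_t$. In the term of $U$, all spins cancel except those indexed by $\partial U$.

Now average uniformly over the variables outside a set $T$. If some $t\in\partial U$ has $S_t\not\subseteq T$, then the term of $U$ is an odd function of one of the averaged bits, and it vanishes. Write $\cU(T)$ for the family of those $U$ with $S_t\subseteq T$ for all $t\in\partial U$. The density of $P^M_T$ is then proportional to
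\begin{equation}\label{eq:marginal}
\sum_{U\in\cU(T)}2^{-\nu(U)}\,\alpha^{|V(U)|}\prod_{t\in\partial U}\sigma_t\prod_{v\in V(U)\cap T}(1+\beta\xi_v).
\end{equation}

\begin{prop}\label{prop:hide}
Let $P^*$ be the exchangeable distribution on $\cX^V$ with density proportional to $1+\alpha^n\prod_{v\in V}(1+\beta\xi_v)$. If $T$ contains at most one cut, then $P^M_T=P^*_T$ for every matching $M$.
\end{prop}
\begin{proof}
Every $U$ other than $\emptyset$ and $\Z_N$ has $|\partial U|\geq2$, so $\cU(T)=\{\emptyset,\Z_N\}$. Both sets have $\nu(U)=0$. Hence \eqref{eq:marginal} equals $1+\alpha^n\prod_{v\in T}(1+\beta\xi_v)$, which is proportional to the density of $P^*_T$.
\end{proof}

\subsection{Faithfulness}

The matching leaves no trace in Proposition~\ref{prop:hide}. It takes effect when a conditioning set breaks the ring into several arcs, since it then couples these arcs to each other.

\begin{prop}\label{prop:faithful}
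For every matching $M$, the distribution $P^M$ is faithful to $G_M$.
\end{prop}
\begin{proof}
Let $i\neq j$ lie in the same component of $G_M\setminus S$. It suffices to show that $\cov(\xi_i,\xi_j\mid X_S=\one)>0$. We express this covariance through a ferromagnetic Ising model on an auxiliary graph, and then prove a strict correlation inequality.

\textbf{The graph of arcs:}
Take the cycle on $\Z_N$ and delete the edge $\{t-1,t\}$ whenever $S_t\subseteq S$. Call the resulting components \emph{arcs}, and denote the set of arcs by $\Gamma$. The members of $\cU(S)$ are exactly the unions of arcs. For a pair $e$ of distinct arcs, let $\nu_e$ be the number of pairs of $M$ with one member in each of them. Make $e$ an edge on $\Gamma$ if $\nu_e\geq1$.

Let $v\notin S$. The windows containing $v$ are consecutive, and the cuts between them contain $v$, so these cuts are not contained in $S$. The indices of these windows therefore lie in one arc, which we call $\gamma(v)$. If $uv$ is an edge of $G_M\setminus S$, then $u$ and $v$ lie in one window or in two matched windows. Hence $\gamma(u)$ and $\gamma(v)$ are equal or adjacent. It follows that $\gamma(i)$ and $\gamma(j)$ are joined by a path in $\Gamma$, possibly of length zero.

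\textbf{Reduction to an Ising model:}
Apply \eqref{eq:marginal} with $T=S\cup\{i,j\}$, average over the $y$-bits of $i$ and $j$, and set $x_S=\one$. The averaging removes the terms with $U\notin\cU(S)$. So, given $X_S=\one$, the density of $(\xi_i,\xi_j)$ is proportional to
\[
\sum_{U\in\cU(S)}w(U)\,(1+\beta\xi_i)^{\ind{\gamma(i)\subseteq U}}(1+\beta\xi_j)^{\ind{\gamma(j)\subseteq U}},
\]
where
\[
w(U)=2^{-\nu(U)}\lambda(U),\qquad \lambda(U)=\alpha^{|V(U)|}(1+\beta)^{|V(U)\cap S|}.
\]
This is a mixture. One draws $U\in\cU(S)$ with probability proportional to $w(U)$, and then draws $\xi_i$ and $\xi_j$ independently, with means $\beta\ind{\gamma(i)\subseteq U}$ and $\beta\ind{\gamma(j)\subseteq U}$.

Encode $U$ by $z\in\{-1,1\}^\Gamma$, where $z_\gamma=1$ if and only if $\gamma\subseteq U$. Let $U'$, with code $z'$, be an independent copy of $U$. Then
\begin{equation}\label{eq:cov}
\cov(\xi_i,\xi_j\mid X_S=\one)=\frac{\beta^2}{8}\,\E\bigl[(z_{\gamma(i)}-z'_{\gamma(i)})(z_{\gamma(j)}-z'_{\gamma(j)})\bigr].
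\end{equation}
For an edge $e=\{\gamma,\gamma'\}$ write $z_e=z_\gamma z_{\gamma'}$, so that $\nu(U)=\sum_e\nu_e\ind{z_e=-1}$.

\textbf{Strict positivity:}
We use the method of duplicated variables of \citet{gin70}. Group the pairs $(z,z')$ according to the set $\cD\subseteq\Gamma$ on which they differ and their common values outside $\cD$. A group is parametrized by $z_\cD\in\{-1,1\}^{\cD}$.

Consider the weight $w(U)w(U')$ within one group. The factor $\lambda(U)\lambda(U')$ is constant, and so is the contribution of an edge with no end in $\cD$. An edge with one end in $\cD$ has $z_e=-z'_e$ and contributes the constant $2^{-\nu_e}$. An edge inside $\cD$ has $z_e=z'_e$ and contributes
\[
4^{-\nu_e\ind{z_e=-1}}=A_e+B_ez_e,\qquad A_e=\frac{1+4^{-\nu_e}}2,\quad B_e=\frac{1-4^{-\nu_e}}2 ,
\]
where $A_e,B_e\geq3/8$.

The group adds nothing to \eqref{eq:cov} unless $\gamma(i),\gamma(j)\in\cD$. If both lie in $\cD$, it adds a positive multiple of
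\begin{equation}\label{eq:group}
\sum_{z_\cD}z_{\gamma(i)}z_{\gamma(j)}\prod_{e\subseteq\cD}(A_e+B_ez_e).
\end{equation}
Expand the product. Each monomial has a positive coefficient, and its sum over $z_\cD$ is $0$ or $2^{|\cD|}$. Thus \eqref{eq:group} is non-negative. For $\cD=\Gamma$, choose $B_ez_e$ on the edges of a path from $\gamma(i)$ to $\gamma(j)$, and $A_e$ on all other edges. Together with $z_{\gamma(i)}z_{\gamma(j)}$ this gives a positive constant. So this group makes a strictly positive contribution.
\end{proof}

\begin{rem}
The construction does not rely on exponentially weak dependence. Since cuts have distinct first vertices, $p=|\Gamma|$ is at most $\max\{1,|S|\}$. We also have $w\leq1$ and $\lambda(\Z_N)\geq\alpha^n\geq1/16$. The path term alone therefore bounds \eqref{eq:cov} from below by $2^{-p-5}(3/8)^{p^2}n^{-2}$. By \eqref{eq:marginal}, the event $X_S=\one$ has probability at least $2^{-(k+1)|S|-1}$. So, for conditioning sets of bounded size, faithfulness holds with a margin $\Omega(n^{-2})$.
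\end{rem}

\subsection{Query complexity}

\begin{thm}\label{th:lower}
There is an absolute constant $c>0$ such that the following holds for every $k\geq2$, all $n\geq n_0(k)$ and all $1\leq s\leq n$. Consider the strictly positive distributions of $n$ variables, with $2^{k+1}$ states each, that are faithful to a connected graph $G$ of maximum degree at most $3k+1$. Any tester that distinguishes $\sn(G)\leq k$ from $\sn(G)\geq cn/k$ on these distributions by $s$-marginal queries has query complexity at least
\[
\frac{n^k}{300\,k^2\,s^{k+2}}\,.
\]
\end{thm}
\begin{proof}
Let $c=\eta/63$, and let $M$ be the matching of Lemma~\ref{lem:alt}. By Proposition~\ref{prop:faithful} and Lemmas~\ref{lem:null} and~\ref{lem:alt}, all relabellings of $P^\emptyset$ and of $P^M$ are admissible. The former satisfy $\sn(G)\leq k$, and the latter satisfy $\sn(G)\geq cn/k$. By Proposition~\ref{prop:hide}, a set that is revealing for $P^\emptyset,P^M,P^*$ contains two cuts. By Lemma~\ref{lem:twocuts}, we may apply Lemma~\ref{lem:relabel} with $\epsilon=100k^2s^{k+2}/n^k$.
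\end{proof}

\begin{rem}
The sets $Q_t\cup\{0\}$ form a path decomposition of $G_\emptyset$ of width $k+1$. The graph $G_M$ has linear treewidth, by the proof of Lemma~\ref{lem:alt}. So, for fixed $t\geq3$ and $s$, the same distributions show that distinguishing treewidth at most $t$ from linear treewidth takes $\Omega(n^{t-1})$ $s$-marginal queries. This extends the obstruction of \citet{kfp24} from conditional independence queries to entire marginal distributions.
\end{rem}

\section{A matching upper bound}\label{sec:upper}

A \emph{conditional independence query} asks whether $X_i\indep X_j\mid X_S$. It involves $|S|+2$ variables, and a marginal query of that size answers it. We run the conditional descent of \citet{dlz24}, with exhaustive search in place of their rank computations.

\subsection{Finding a balanced separator}

A candidate separator can be examined with a bounded number of queries. This is a consequence of the bound on the {\sc vc} dimension due to \citet{fm06}. The form below is established in the proof of Theorem~4.2 of \citet{dlz24}.

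\begin{lem}[\citealp{fm06}]\label{lem:sample}
For each $k$ there is an integer $r=r(k)$ with the following property. Draw $r$ independent uniform vertices of any graph $H$. With probability at least $1/2$, simultaneously for all sets $S$ of at most $k$ vertices and all components $C$ of $H\setminus S$, the fraction of the sample lying in $C$ is within $1/10$ of $|C|/|V(H)|$.
\end{lem}

A \emph{piece} is a pair $(C,Z)$, where $C$ is a component of $G\setminus Z$. Let $S\subseteq C$, and let $i,j\in C\setminus S$ be distinct. By faithfulness, the query $X_i\indep X_j\mid X_{Z\cup S}$ tells us whether $i$ and $j$ lie in different components of $G_C\setminus S$. A \emph{round} on the piece consists of three steps.
\begin{enumerate}
\item[(R1)] Draw $r(k)$ independent uniform vertices of $C$.
\item[(R2)] For each $S\subseteq C$ with $|S|\leq k$, find the largest number of sample points in one component of $G_C\setminus S$. Keep a set $S$ that minimizes this number.
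\item[(R3)] Find all components of $G_C\setminus S$. The round \emph{succeeds} if each has at most $\tfrac9{10}|C|$ vertices.
\end{enumerate}

A round uses at most $r^2(|C|+1)^k+|C|^2$ queries. For $k\geq2$ this is at most $B|C|^k$, where $B$ depends only on $k$.

If $\sn(G)\leq k$ and $|C|\geq k+2$, then some candidate leaves components of relative size at most $\tfrac23$. On the event of Lemma~\ref{lem:sample}, the chosen set then leaves components of relative size at most $\tfrac23+\tfrac2{10}<\tfrac9{10}$. So the round succeeds with probability at least $1/2$.

\subsection{Descending into components}

\begin{thm}\label{th:upper}
Let $k\geq2$. For distributions faithful to a connected graph $G$, there are testers that make $\cO(n^k)$ conditional independence queries, with a constant depending only on $k$, for each of the following problems.
\begin{enumerate}
\item[(a)] Distinguish $\sn(G)\leq k$ from $\sn(G)\geq\delta n$, where $\delta\in(0,1)$ and $n\geq n_0(k,\delta)$. Each query involves at most $k\lceil10\log(2/\delta)\rceil+2$ variables.
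\item[(b)] Decide whether $\sn(G)\leq k$. Each query involves $\cO(k\log n)+\Delta$ variables, where $\Delta$ is the maximum degree of $G$.
\end{enumerate}
\end{thm}
\begin{proof}
Both testers use the same descent, with a threshold $\tau\geq k+1$. Start from the piece $(V,\emptyset)$. Leave a piece $(C,Z)$ alone if $|C|\leq\tau$. Otherwise \emph{split} it: repeat rounds until one succeeds, say with the set $S$, and continue with the pieces $(C',Z\cup S)$, where $C'$ runs through the components of $G_C\setminus S$. Abort and reject if the descent needs more than $60Bn^k$ queries.

\textbf{Probability of aborting:}
The pieces at depth $\ell$ are disjoint and have at most $(9/10)^\ell n$ vertices each. Since $k\geq2$, the sum of $|C|^k$ over these pieces is at most $(9/10)^\ell n^k$. The sum over all pieces is therefore at most $10n^k$. If $\sn(G)\leq k$, then each piece needs at most two rounds in expectation, given the past. The expected cost of the unrestricted descent is thus at most $20Bn^k$. By Markov's inequality, we abort with probability at most $1/3$.

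\textbf{The gap problem:}
Take $\tau=\lfloor\delta n/2\rfloor$, and accept if the descent is completed. Put $L=\lceil10\log(2/\delta)\rceil$. A piece that is split has more than $\delta n/2$ vertices, so its depth is less than $L$. This gives the bound on the size of the queries. Moreover, at most $2/\delta$ pieces are split at each depth, so the union $Z^*$ of all separators has at most $2kL/\delta$ vertices.

If the descent is completed, then every component of $G\setminus Z^*$ has at most $\tau$ vertices. Given $W$ with $|W|\geq|Z^*|+\tau+2$, list $W\setminus Z^*$ one component after another and apply Lemma~\ref{lem:middle} with $d=\tau$. This gives $\sn(G)\leq|Z^*|+\tau$, which is less than $\delta n$ for large $n$. So the tester never accepts under the alternative.

\textbf{The exact problem:}
Take $\tau=k+1$. We show that a completed descent allows us to recover $G$, and hence to compute $\sn(G)$. The \emph{bag} of a piece $(C,Z)$ is its separator if the piece is split, and $C$ otherwise. The bags partition $V$. Order $V$ so that each bag precedes the bags of all deeper pieces.

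For $v$ in the bag of $(C,Z)$, let $A(v)$ consist of $Z$ and the earlier vertices of that bag. Then $|A(v)|=\cO(k\log n)$. All neighbors of $v$ lie in $C\cup Z$, so all its earlier neighbors lie in $A(v)$.

Process the vertices from last to first, determining the earlier neighbors of each. When $v$ is reached, the set $N^+(v)$ of its later neighbors is known. For each $u\in A(v)$, ask whether $X_u$ and $X_v$ are independent given the variables in $(A(v)\setminus\{u\})\cup N^+(v)$. If $uv$ is an edge, they are dependent. If it is not, the conditioning set contains all neighbors of $v$, and they are independent. This recovers $G$ with $\cO(kn\log n)$ further queries of the stated size.
\end{proof}

Theorem~\ref{th:upper} concerns queries only, and we make no claim about running time. We do not know whether the exact problem can be solved on bounded-degree graphs with $\cO(n^k)$ queries of bounded size.

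\section{Binary case}\label{sec:binary}

A binary variable has no separate coordinates for the couplings and for the spins. We let one bit serve both purposes, at the price of about half of the exponent.

Let $m\geq2$ and $n=mN$, with $N>4m$. Divide $V$ into \emph{blocks} $B_t$, $t\in\Z_N$, of size $m$. In the graph $H_m$, two vertices are adjacent if they lie in the same block or in consecutive blocks. This graph is connected and has maximum degree $3m-1$.

\begin{lem}\label{lem:blocks}
We have $2m-1\leq\sn(H_m)\leq2m$.
\end{lem}
\begin{proof}
Two consecutive blocks form a clique of size $2m$, which has no balanced partition. This gives the lower bound.

Now let $|W|\geq2m+2$. If $W$ misses a block, list $W$ block by block, starting after that block, and apply Lemma~\ref{lem:middle} with $Z=\emptyset$ and $d=2m$. Otherwise $|W|\geq N>4m$. Take the least $q$ such that $B_1\cup\cdots\cup B_q$ contains at least half of $W$, and put $S=W\cap(B_1\cup B_q)$. Each of the two remaining parts of the ring contains at most $|W|/2$ vertices of $W$. Each therefore contains at least $|W|/2-2m>0$ of them.
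\end{proof}

For $x\in\{-1,1\}^V$ put $\chi_t=\prod_{v\in B_t}x_v$ and $e_t=\ind{x_{B_t}=\one}$. For $\theta\in(0,1)^N$, let $P^{m,\theta}$ have density proportional to
\begin{equation}\label{eq:binary}
\prod_{t\in\Z_N}(1+\theta_te_t\chi_{t+1})
\;=\;\sum_{U\subseteq\Z_N}\;\prod_{t\in U}\theta_te_t\prod_{t\notin U,\;t-1\in U}\chi_t .
\end{equation}
The expansion uses $e_t\chi_t=e_t$. The factors on the left are strictly positive functions of cliques of $H_m$.

Average \eqref{eq:binary} over the variables outside a set $T$. The term of $U$ survives only if $B_t\subseteq T$ whenever $t\notin U$ and $t-1\in U$. If $T$ contains no block, then only $\emptyset$ and $\Z_N$ survive, and the density of $P^{m,\theta}_T$ is proportional to
\begin{equation}\label{eq:binaryref}
1+\theta_1\cdots\theta_N\,2^{|T|-n}\,\ind{x_T=\one}.
\end{equation}

\begin{prop}\label{prop:binary}
The distribution $P^{m,\theta}$ is faithful to $H_m$ for all $\theta$ in an open dense subset of $(0,1)^N$.
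\end{prop}
\begin{proof}
Let $i\neq j$ lie in the same component of $H_m\setminus S$, and put $T=S\cup\{i,j\}$. Let $F(x_i,x_j)$ be the average of \eqref{eq:binary} over the variables outside $T$, evaluated at $x_S=\one$. If $X_i\indep X_j\mid X_S$, then
\[
\det F=F(1,1)F(-1,-1)-F(1,-1)F(-1,1)
\]
vanishes. This is a polynomial in $\theta$, and there are finitely many triples $(i,j,S)$. It is therefore enough to find one real vector $\theta$ with $\det F\neq0$. We say that we \emph{switch on} a set of indices if we put $\theta_t=1$ on this set and $\theta_t=0$ elsewhere.

Say that $i\in B_p$ and $j\in B_q$. After exchanging $i$ and $j$ if necessary, we may assume that $p\leq q<p+N$ and that none of $B_p,\ldots,B_q$ is contained in $S$. In the cases below, $c>0$ and $c_0,c_1\geq0$ are constants.

Suppose first that $B_q\subseteq T$. If $p=q$, switch on $\{q-1\}$. Then $F=1+cx_ix_j$ and $\det F=4c$. If $p<q$, switch on $\{p,\ldots,q-1\}$. No block strictly between $B_p$ and $B_q$ is contained in $T$. So the surviving non-empty sets $U$ are $\{t,\ldots,q-1\}$ with $p\leq t<q$. Hence $F=1+x_j(c_0+c\,\ind{x_i=1})$ and $\det F=2c$.

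Suppose next that $B_q\not\subseteq T$ and that some block is contained in $S$. Let $B_r$ be the first such block after $B_q$, so that $q<r<p+N$. Switch on $\{p,\ldots,r-1\}$. No block strictly between $B_p$ and $B_r$ is contained in $T$. So the surviving non-empty sets $U$ are $\{t,\ldots,r-1\}$ with $p\leq t<r$. Hence
\[
F=1+c_0+c_1\ind{x_j=1}+c\,\ind{x_i=x_j=1},\qquad\det F=c\,(1+c_0).
\]

Suppose finally that $B_q\not\subseteq T$ and that no block is contained in $S$. Then $i$ and $j$ may be exchanged freely, so if $B_p\subseteq T$ we are back in the first case. Otherwise $T$ contains no block. Switching on all of $\Z_N$ gives $F=1+c\,\ind{x_i=x_j=1}$ by \eqref{eq:binaryref}, and $\det F=c$.
\end{proof}

\begin{thm}\label{th:binary}
Let $4\leq k<K$ and $m=\lfloor k/2\rfloor$. Let $n>4K^2$ be a multiple of $mK$, and let $1\leq s\leq n$. Consider the strictly positive distributions of $n$ binary variables that are faithful to a connected graph $G$ of maximum degree less than $3K$. Any tester that distinguishes $\sn(G)\leq k$ from $\sn(G)\geq K$ on these distributions by $s$-marginal queries has query complexity at least $n^{m-1}/(3s^m)$.
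\end{thm}
\begin{proof}
By Lemma~\ref{lem:blocks}, $\sn(H_m)\leq k$ and $\sn(H_K)\geq K$. The map $\theta\mapsto\prod_t\theta_t$ from an open unit cube onto $(0,1)$ is continuous and open, so it takes open dense sets to open dense sets. By Proposition~\ref{prop:binary}, we can therefore choose $P^0=P^{m,\theta}$ faithful to $H_m$ and $P^1=P^{K,\theta'}$ faithful to $H_K$ such that $\prod_t\theta_t=\prod_t\theta'_t$. Call this common value $\rho$.

Let $P^*$ be the exchangeable distribution with density proportional to $1+\rho\,\ind{x=\one}$. By \eqref{eq:binaryref}, a revealing set contains a block of $H_m$ or of $H_K$. For a random set of size at most $s$, this has probability at most
\[
\frac nm\Bigl(\frac sn\Bigr)^m+\frac nK\Bigl(\frac sn\Bigr)^K\leq\frac{s^m}{n^{m-1}} .
\]
The result follows from Lemma~\ref{lem:relabel}.
\end{proof}

Unlike the distributions of Section~\ref{sec:lower}, these binary distributions have exponentially small pairwise dependence. Their exponent also falls short of the upper bound of Theorem~\ref{th:upper}. Whether order $n^k$ queries are needed over an alphabet whose size does not depend on $k$ remains open.

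\end{document}
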